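# The Exact Consistency–Robustness Trade-off in Speed Scaling, for Every Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A processor that scales its speed can save energy by trusting a forecast, at the price of a weaker worst-case guarantee. We determine this price exactly, for arbitrary deadlines, every power exponent $\alpha>1$, every robustness level $r$ and every individual prediction. The optimal consistency is the value of an explicit convex program, and a deterministic algorithm attains it. The same holds when the prediction is a finite list or distribution of scenarios. The key step is a formula for the value of the online speed scaling game from an arbitrary position. It tells exactly which partial schedules can still be continued $r$-competitively.

## 1 Introduction

An online algorithm that receives a prediction is usually judged by two numbers [7, 8]. Its *consistency* is its competitive ratio when the prediction is right. Its *robustness* is its ratio when the prediction may be arbitrarily wrong. The basic question is which pairs are achievable. A user asks it in a sharper form: given this forecast and this worst-case guarantee, what is the best thing to do?

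**Problem.** We study this question for the speed scaling problem of Yao, Demers and Shenker [2]. Jobs with deadlines arrive online, running at speed $s$ takes power proportional to $s^\alpha$, and the goal is to minimize energy. Bamas, Maggiori, Rohwedder and Svensson [1] introduced the version in which a predicted instance is given in advance. With consistency $1+\varepsilon$, they obtained robustness $O(\alpha/\varepsilon)^\alpha$ when all job windows have equal length, and $O(\alpha^3/\varepsilon^2)^\alpha$ in general. They also proved a lower bound of $\Omega(1/\varepsilon)^{\alpha-1}$.

An exact answer faces an obstacle. The input may follow the prediction for a while and then turn adversarial. We therefore need the best possible guarantee from every intermediate position. Even for the initial position, the published bounds at $\alpha=3$ are about $2.46$ and $6.7$ [4].

**Contributions.**

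- *An exact safety test* (Theorem 2). We define an explicit quantity $V$, the *reserve*. It is the least energy needed to finish the backlog when power above a time-dependent threshold carries a surcharge. A partial schedule can be continued $r$-competitively **if and only if**
$$\text{energy spent}+V\ \le\ r\cdot \mathrm{OPT}(\text{jobs seen so far}).$$
- *The optimal learning-augmented algorithm* (Theorem 7). For every prediction and every achievable $r$, our algorithm has the smallest consistency of any $r$-robust algorithm, deterministic or randomized. In particular, it attains the optimal worst-case trade-off.
- *Computation and smoothness* (Theorems 8 and 9). A convex program of polynomial size gives both guarantees within a factor $1+\varepsilon$. At the same loss, the algorithm can be made smooth in the prediction error.

The results have two limits. We give the trade-off as a convex program, and have no closed form for its supremum over all predictions. Also, optimality refers to general deadlines. If the true input is promised to have windows of equal length, our guarantees still hold but may be improvable.

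**Related work.** The classical online algorithms are AVR and OA [2], BKP [3] and qOA [4]. Following [1], Antoniadis et al. [5] studied predicted release times and deadlines. Balkanski et al. [6] gave a general two-phase framework, with stated robustness $O(4^{\alpha^2}/\varepsilon^{\alpha-1})$ for deadlines. Exact trade-offs are known for ski rental [9], online conversion [10] and deterministic non-clairvoyant scheduling [11], among others. Li, Christianson and Li [12] proposed optimality for each individual prediction and achieved it for ski rental and one-max search.

Several of our tools have precedents. Holding a reserve against the worst continuation appears in threat-based trading [13] and, as a sufficient condition for safety, in learning-augmented control [14]. Convex duality was applied to speed scaling in [3, 15], and constant-speed auxiliary schedules in [16]. Our lower bound follows the spirit of Burkholder's method for sharp martingale inequalities [17]. See [18] for another use of martingales in competitive analysis.

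## 2 Model and Preliminaries

**Problem definition.** An instance $J$ is a finite set of jobs $(a_j,d_j,w_j)$ with real release times and deadlines $0\le a_j<d_j$ and workloads $w_j>0$. We write $J_{<t}$ for the jobs released before $t$, and use other subscripts similarly. A schedule gives each job a speed $s_j(\cdot)\ge0$, supported on its *window* $[a_j,d_j]$, with integral $w_j$. Its cost is $\int P(\sum_j s_j)$. We normalize
$$P(s)=s^\alpha/\alpha,\qquad \beta=\alpha/(\alpha-1),\qquad P^*(p)=\max_{s\ge0}\,(ps-P(s))=p^\beta/\beta .$$

The schedule of an online algorithm on $[0,t]$ depends only on $J_{<t}$. The algorithm is $r$-competitive if its cost is at most $r\,\mathrm{OPT}(J)$ for all $J$. Replacing random speeds by their expectations preserves feasibility and does not increase expected cost. So it suffices to consider deterministic algorithms.

We use one fact about offline optima [2, 3]. The optimal speed $v$ is a step function, and each job runs only at times where $v$ is smallest within its window. For a finite union $S$ of closed intervals, let $w(S)$ be the total work of the jobs with windows inside $S$. Then, for every $\lambda>0$,
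$$w(S)-\lambda|S|\ \le\ \int_S(v-\lambda)\ \le\ \int(v-\lambda)^+, \tag{1}$$
with equality throughout when $S$ is the closure of $\{v>\lambda\}$.

**Prediction model and error measure.** The algorithm receives a nonempty instance $\hat J$ at time $0$. It is *$r$-robust* if it is $r$-competitive on all inputs. The object of study is
$$c(\hat J,r)=\inf\{\mathrm{cost}_{\mathcal A}(\hat J)/\mathrm{OPT}(\hat J):\ \mathcal A\text{ is }r\text{-robust}\}.$$
Viewing instances as workload vectors indexed by windows, we set $\mathrm{err}=\mathrm{OPT}(|J-\hat J|)$. In the uniform model of [1], this is at most the error used there.

**States.** A *state* at time $t$ consists of a set $J$ of jobs released by time $t$ and a schedule on $[0,t]$ that has missed no deadline. Let $E$ be the energy spent, $R_j$ the unfinished work of job $j$, and $R(d)=\sum_{d_j\le d}R_j$. A *continuation* $J'$ adds finitely many jobs released at time $t$ or later. The value of the state is
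$$\mathrm{val}_r=\inf_{\mathcal A}\ \sup_{J'}\ \big(\mathrm{cost}_{\mathcal A}(J')-r\,\mathrm{OPT}(J')\big),$$
where $\mathcal A$ ranges over online algorithms started in this state, and the cost includes $E$.

**Parameters.** For $L>0$ put
$$\rho=e^L,\qquad \gamma=\rho^{\alpha-1}-1,\qquad r_L=\frac{\gamma}{(\alpha-1)L^\alpha},\qquad b=\frac{(\alpha-1)L(1+\gamma)}{\gamma}.$$
The number $b$ increases with $L$ from $1$ to $\infty$, and $d\ln r_L/d\ln L=b-\alpha$. Let $L^*$ be the point where $b=\alpha$. Since $b<1+(\alpha-1)L$, we have $L^*>1$. On $(0,L^*]$, the function $r_L$ decreases from $\infty$ to its minimum $r^*$. For example, $r^*\approx1.544$ for $\alpha=2$ and $r^*\approx2.814$ for $\alpha=3$.

Given $r\ge r^*$, we always let $L$ be the solution of $r_L=r$ in $(0,L^*]$.

## 3 Algorithm

The algorithm has two building blocks. The first is a test for safe states. The second is a fallback rule that keeps a safe state safe.

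### 3.1 An Exact Safety Test

**Definition 1 (Reserve).** Consider a state at time $t$, and let $u\ge t$. Contract the interval $[t,u]$ to a point, and discard the jobs whose windows vanish. Compute the offline optimum of the other jobs of $J$, from time $0$ and with their full workloads. Let $\ell(u)$ be its speed immediately after $u$, and put $h(u)=\ell(u)/L$.

A *completion* is a function $\sigma\ge0$ with $\int_t^d\sigma\ge R(d)$ for all $d\ge t$. The *reserve* is
$$V=\min_{\sigma\text{ a completion}}\int_t^\infty\phi_{h(u)}(\sigma(u))\,du,\qquad \phi_h(\sigma)=P(\sigma)+\gamma\,\big(P(\sigma)-P(h)\big)^+ .$$
The state is *safe* if $E+V\le r\,\mathrm{OPT}(J)$.

Thus $\ell(u)$ is the speed at which the optimum would resume after an outage from $t$ to $u$. It does not depend on the algorithm's decisions. For a single job $(0,1,w)$, it equals $w/(t+1-u)$ on $[t,1)$.

**Theorem 2.** *For every $r\ge r^*$ and every state,*
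$$\mathrm{val}_r=E+V-r\,\mathrm{OPT}(J),$$
*and some algorithm attains this value. Hence a state can be continued $r$-competitively if and only if it is safe. No algorithm is $r$-competitive for $r<r^*$.*

We prove the upper bound on $\mathrm{val}_r$ in this section and the rest in Appendix B. Both proofs track $h$ through a family of virtual machines.

**Virtual machines.** For each $x>0$, machine $x$ has constant speed $Lx$. At time $t$ it holds a set $B_x\subseteq[t,\infty)$ of booked times. This set is initially empty and is always a finite union of intervals $[\cdot,\cdot)$. Let $F_x(d)=|[t,d)\setminus B_x|$ be the free time before $d$.

- When a job $(t,d,w)$ arrives, the machine books the latest $\min\{w/(Lx),F_x(d)\}$ units of free time before $d$. It rejects the work that does not fit.
- When time advances by $\Delta$ without arrivals, the earliest $\min\{\Delta,|B_x|\}$ units of $B_x$ are erased.

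Let $X_x$ be the total rejected work, and let $v$ be the optimal speed for $J$. The next lemma is proved in Appendix A.

**Lemma 3.** *In every state:*

*(a) $X_x=\int(v-Lx)^+$.*

*(b) $\{h>x\}\subseteq B_x\subseteq\{h\ge x\}$. In particular, $B_{x'}\subseteq B_x$ for $x'>x$.*

*(c) If $F_x(d)=0$, then $\mathrm{OPT}(J)\ge(d-t)P(Lx)$.*

**Prices.** Let $\psi_h(p)=\max_{\sigma\ge0}(p\sigma-\phi_h(\sigma))$, and write $s=p^{\beta-1}$. The maximizer is
$$\psi_h'(p)=\operatorname{median}(s/\rho,\ h,\ s).\tag{2}$$
Define $g_x(p)=\min\{(p-x^{\alpha-1})^+,\ \gamma x^{\alpha-1}\}$. Away from its two corners, $g_x'(p)$ is the indicator of $s/\rho<x<s$. Comparing derivatives in $p$ gives
$$\psi_h(p)=\frac{P^*(p)}\rho+\int_0^hg_x(p)\,dx,\qquad P^*(p)=\frac{P^*(p)}\rho+\int_0^\infty g_x(p)\,dx,\qquad p=\int_0^\infty g_x(p)\frac{dx}{Lx}. \tag{3}$$
Lemma 3(a) and the definition of $r_L$ give
$$r\,\mathrm{OPT}(J)=\int_0^\infty X_x\,\gamma x^{\alpha-1}\frac{dx}{Lx}. \tag{4}$$

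A *profile* is a nonincreasing, right-continuous function $y\ge0$ on $[t,\infty)$ with finitely many steps and bounded support. Put $\langle y,R\rangle=\sum_{d_j>t}R_j\,y(d_j^-)$ and
$$U(y)=\int_t^\infty\psi_{h(u)}(y(u))\,du=\frac1\rho\int_t^\infty P^*(y)+\int_0^\infty\!\!\int_{B_x}g_x(y(u))\,du\,dx. \tag{5}$$
The second equality follows from (3) and Lemma 3(b).

**Lemma 4.** *We have $V=\max_y\big(\langle y,R\rangle-U(y)\big)$. There is a maximizer $y$ with steps only at deadlines for which $\sigma(u)=\psi'_{h(u)}(y(u))$ is an optimal completion.*

*Proof.* Write $y=\sum_iz_i\mathbf 1_{[t,d_i)}$ with $z_i\ge0$. For every completion $\sigma$,
$$\langle y,R\rangle=\sum_i z_iR(d_i)\le\int y\sigma\le\int\phi_h(\sigma)+U(y).$$
Now let the $d_i$ be the deadlines after $t$, and maximize $\langle y,R\rangle-U(y)$ over $z\ge0$. This function is concave and continuously differentiable, and tends to $-\infty$ as $z$ grows. At a maximizer, the first-order conditions say that $\sigma=\psi_h'(y)$ satisfies $\int_t^{d_i}\sigma\ge R(d_i)$, with equality when $z_i>0$. So $\sigma$ is a completion, and both inequalities above are equalities. ∎

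We next record how $U$ evolves for a fixed profile. Let $f_x(\tau)=\min B_x$ at time $\tau$, with $f_x=\infty$ and $y(\infty)=0$ if $B_x$ is empty. Between arrivals, $B_x$ is erased at unit rate at the point $f_x(\tau)$. By (5) and Fubini's theorem, $U(y)$ is then absolutely continuous in time, with
$$-\frac{d}{d\tau}U(y)=\frac{P^*(y(\tau))}{\rho}+\int_0^\infty g_x\big(y(f_x(\tau))\big)\,dx\ \in\ \big[0,\ P^*(y(\tau))\big]. \tag{6}$$

**Lemma 5.** *Suppose a job $(t,d,w)$ arrives, and let $p=y(d^-)$. Then*
$$\Delta U(y)\ \ge\ pw-r\,\Delta\mathrm{OPT}+\int_0^\infty\Delta X_x\,\big(\gamma x^{\alpha-1}-g_x(p)\big)\frac{dx}{Lx}, \tag{7}$$
*with equality if $y$ is constant on $[t,d)$. Consequently, an arrival does not increase $E+V-r\,\mathrm{OPT}$.*

*Proof.* Machine $x$ books $(w-\Delta X_x)/(Lx)$ new units of time, at which $y\ge p$. So $\Delta U(y)\ge\int(w-\Delta X_x)g_x(p)\frac{dx}{Lx}$, with equality in the stated case. By (3) and (4), this is (7).

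The integrand in (7) is nonnegative, and $\langle y,R\rangle$ grows by $pw$. Hence $\langle y,R\rangle-U(y)$ grows by at most $r\,\Delta\mathrm{OPT}$ for every $y$. Now apply Lemma 4. ∎

### 3.2 Robustification

The rule **Fallback** computes a profile $y$ as in Lemma 4 when it starts, and again after each arrival. At a time $\tau$ before the next arrival, it sets $q_x=y(f_x(\tau))^{\beta-1}$ and
$$x_0=y(\tau)^{\beta-1}/\rho,\qquad x_1=\sup\{x:q_x\ge\rho x\},\qquad x_2=\sup\{x:q_x>x\},$$
where $\sup\emptyset=0$. It processes jobs in earliest-deadline-first (EDF) order at speed
$$s(\tau)=x_0+x_2-x_1,$$
and idles if no work is pending.

**Lemma 6.** *From any state, Fallback meets all deadlines and keeps $E+V-r\,\mathrm{OPT}$ at or below its initial value.*

*Proof.* By Lemma 5, it suffices to consider an interval without arrivals that starts at a time $t$ when $y$ was computed.

By Lemma 3(b), $q_x$ is nonincreasing in $x$. Also $q_x\le\rho x_0$. If $x_1<x<x'<x_2$, then $x'<q_{x'}\le q_x<\rho x$. Therefore
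$$x_1\le x_0,\qquad x_1\le x_2\le\rho x_1. \tag{8}$$

For $u\ge\tau$, let $\sigma_\tau(u)=\psi'_{h(u)}(y(u))$, where $h$ is taken at time $\tau$. By (3) and the identity $\phi_h(\sigma_\tau)=y\sigma_\tau-\psi_h(y)$,
$$\int_\tau^\infty\sigma_\tau=\frac1\rho\int_\tau^\infty y^{\beta-1}+\int_0^\infty\!\!\int_{B_x}g_x'(y)\,du\,dx,$$
$$\int_\tau^\infty\phi_h(\sigma_\tau)=\frac1\rho\int_\tau^\infty P(y^{\beta-1})+\int_0^\infty\!\!\int_{B_x}\big(yg_x'(y)-g_x(y)\big)\,du\,dx.$$
At the point $f_x(\tau)$, the pair $(g_x',\ yg_x'-g_x)$ equals

- $(0,-\gamma x^{\alpha-1})$ for $x<x_1$,
- $(1,x^{\alpha-1})$ for $x_1<x<x_2$,
- $(0,0)$ for $x>x_2$.

Differentiating as in (6), we obtain
$$-\frac d{d\tau}\int_\tau^\infty\sigma_\tau=s(\tau),\qquad -\frac d{d\tau}\int_\tau^\infty\phi_h(\sigma_\tau)=P(x_2)+\rho^{\alpha-1}\big(P(x_0)-P(x_1)\big). \tag{9}$$

Bookings only shrink, so $\sigma_\tau\le\sigma_t$ pointwise. The first identity in (9) then gives, for all $d\ge\tau$,
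$$\int_\tau^d\sigma_\tau\ \ge\ \Big(R(d)-\int_t^\tau s\Big)^+,$$
where $R$ is taken at time $t$. The right side is the work due by $d$ that EDF leaves at time $\tau$. Taking $d=\tau$ shows that no deadline is missed. Taking all $d$ shows that $\sigma_\tau$ is a completion.

By (8), $x+x_2-x_1\le\rho x$ for all $x\ge x_1$. Hence
$$P(s(\tau))=P(x_2)+\int_{x_1}^{x_0}(x+x_2-x_1)^{\alpha-1}dx\le P(x_2)+\rho^{\alpha-1}\big(P(x_0)-P(x_1)\big).$$
By (9), the sum $E+\int\phi_h(\sigma_\tau)$ is nonincreasing. It equals $E+V$ at time $t$ and is at least $E+V$ afterwards. ∎

Since $V\ge0$, Lemma 6 proves the upper bound in Theorem 2.

### 3.3 Summary of the Algorithm

For a schedule $s$ of $\hat J$, let $E_t(s)$ and $V_t(s)$ be the energy and reserve of its state at time $t$, with job set $\hat J_{<t}$. Consider the program
$$\min\ \mathrm{cost}(s)\quad\text{s.t.}\quad s\text{ is a schedule of }\hat J,\qquad E_t(s)+V_t(s)\le r\,\mathrm{OPT}(\hat J_{<t})\ \text{ for all }t\ge0. \tag{CP}$$

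> **Algorithm SafePlan.** *Input:* $r\ge r^*$ and $\hat J$ in advance, and $J$ online.
> 1. Let $s$ be an optimal solution of (CP).
> 2. Follow $s$ until the first time at which the jobs released in $J$ and in $\hat J$ differ.
> 3. From that time on, run Fallback on the true input.

**Theorem 7.** *For every $\alpha>1$, $r\ge r^*$ and $\hat J$, the program (CP) is convex and attains its minimum, which equals $c(\hat J,r)\,\mathrm{OPT}(\hat J)$. SafePlan is $r$-robust and has consistency exactly $c(\hat J,r)$.*

*Proof.* The unfinished work is a continuous affine function of $s\in L^\alpha$, and $U$ does not depend on $s$. By Lemma 4, $V_t$ is therefore convex and lower semicontinuous in $s$. So the feasible set is convex and closed. By Lemma 6, it contains the schedule of Fallback. Its intersection with a sublevel set of the cost is bounded, hence weakly compact, and so the minimum is attained.

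SafePlan leaves $s$ in a safe state, if it leaves at all. By Lemma 6 and the constraints of (CP), it is $r$-robust. On input $\hat J$, it pays the value of (CP).

Conversely, run any $r$-robust algorithm on $\hat J$. At each time $t$, the input could still be any continuation of $\hat J_{<t}$. So the state has $\mathrm{val}_r\le0$, and by Theorem 2 it is safe. The algorithm's schedule is therefore feasible for (CP). ∎

Averaging two algorithms shows that $c(\hat J,\cdot)$ is convex. The offline optimal schedule satisfies $E_t+V_t\le(1+\gamma)\mathrm{OPT}(\hat J)$, so it is feasible for large $r$. Thus $c(\hat J,\cdot)$ decreases strictly until it reaches $1$. On that range, neither guarantee of SafePlan can be improved without worsening the other.

### 3.4 Other Extensions

**Several scenarios.** Given predictions $\hat J^1,\dots,\hat J^k$, a *plan* is a family of schedules $s^1,\dots,s^k$ such that $s^i$ and $s^j$ agree on $[0,t]$ whenever $\hat J^i_{<t}=\hat J^j_{<t}$. A plan is the behavior of some $r$-robust algorithm if and only if each $s^i$ satisfies the constraints of (CP). The proof is that of Theorem 7, with Fallback starting when the last scenario is ruled out. For any finitely supported distribution on inputs, minimizing expected energy subject to $r$-robustness is therefore a convex program.

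**Black-box advice.** Let $\mathcal B$ be any online algorithm, such as a learned controller. Follow $\mathcal B$ until the infimum $t$ of the times at which its state is unsafe, and then run Fallback. For each $y$, the quantity $E+\langle y,R\rangle-U(y)$ is left-continuous in time, so the state at $t$ is safe. The resulting algorithm is $r$-robust. By Theorem 2, on no input can an $r$-robust algorithm follow $\mathcal B$ for longer.

**Computation and smoothness.** The next two theorems are proved in Appendices C and D. The second addresses the fact that Pareto-optimal algorithms can react badly to tiny errors [19].

**Theorem 8.** *Fix $\alpha$. For $n$ predicted jobs and $0<\varepsilon\le1$, there is an explicit convex program with $O(n^2/\varepsilon^2)$ variables and constraints whose solution yields an algorithm with robustness $(1+\varepsilon)r$ and consistency at most $(1+\varepsilon)c(\hat J,r)$.*

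**Theorem 9.** *Fix $\alpha$ and $r\ge r^*$. For $0<\varepsilon\le1$, there is an algorithm whose cost on every input $J$ is at most*
$$\min\big\{(1+\varepsilon)\,c(\hat J,r)\,\mathrm{OPT}(J)+2^{O(1/\varepsilon)}\,\mathrm{err},\ \ (1+\varepsilon)\,r\,\mathrm{OPT}(J)\big\}.$$

## A Omitted Proof from Section 3

*Proof of Lemma 3.* Fix $x$, let $\lambda=Lx$, and drop the index $x$. For $d\ge t$, define
$$M(d)=\max\{w(S)-\lambda|S|:\ S\supseteq[t,d]\},$$
where $S$ is a finite union of closed, possibly degenerate, intervals. Note that $M(t)$ is the unconstrained maximum. We show by induction over events that
$$X=M(t),\qquad\lambda F(d)=M(t)-M(d). \tag{10}$$
This is clear when there are no jobs. Primes denote values after an event.

*A job $(t,d_0,w)$ arrives.* Then $M'(d)=\max\{M(d),\ w+M(\max\{d,d_0\})\}$. Hence $M'(t)=M(t)+(w-\lambda F(d_0))^+$, and
$$M'(t)-M'(d)=\begin{cases}\lambda F(d)-\min\{w,\lambda F(d_0)\}&\text{if }d\ge d_0,\\ \min\{\lambda F(d),\ (\lambda F(d_0)-w)^+\}&\text{if }d<d_0.\end{cases}$$
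These are exactly the values of $X'$ and $\lambda F'(d)$ under the booking rule.

*Time advances to $t'$.* Let $S\supseteq[t',d]$. Either $S\supseteq[t,d]$, or the component of $S$ containing $[t',d]$ starts after $t$. In the second case, that component contains no window and can be deleted. It follows that $M'(d)=\max\{M(d),\ M(t)-\lambda(d-t')\}$. So $M'(t')=M(t)$ and $M'(t')-M'(d)=\lambda\min\{F(d),d-t'\}$. This equals $\lambda F'(d)$ under the erasing rule, which proves (10).

Part (a) follows from (10) and (1).

For (b), fix $u\ge t$. On sets $S\supseteq[t,u]$, the function $w(S)-\lambda|S|$ differs by a constant from the same function for the contracted instance of Definition 1. Apply (1) to that instance, whose optimal speed is $\ell(u)$ on $(u,u+\eta)$ for small $\eta>0$.

- If $\ell(u)>\lambda$, then $M(u+\eta)=M(u)$, so $u\in B$ by (10).
- If $\ell(u)<\lambda$, then $M(u+\eta)<M(u)$ for all small $\eta$, so $u\notin B$.

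For (c), if $F(d)=0$ then $M(d)=M(t)\ge0$. So some $S\supseteq[t,d]$ has $w(S)\ge\lambda|S|$. By Jensen's inequality, $\mathrm{OPT}(J)\ge|S|P(\lambda)$. ∎

## B Impossibility Results

Together with Lemma 4, the next lemma gives the lower bound on $\mathrm{val}_r$.

**Lemma 10.** *Let $r\ge r^*$. For every state, every profile $y_0$ and every algorithm $\mathcal A$ started in that state,*
$$\sup_{J'}\big(\mathrm{cost}_{\mathcal A}(J')-r\,\mathrm{OPT}(J')\big)\ \ge\ E+\langle y_0,R\rangle-U(y_0)-r\,\mathrm{OPT}(J).$$

*Proof.* The left side is nonincreasing in $r$, and the right side is continuous in $L$. So we may assume $L<L^*$, that is, $b<\alpha$. We may also assume that $\mathcal A$ always has finite cost.

Let $\omega=1+\delta$, where $\delta>0$ is small and $\omega^3<1+\gamma$. Round the positive values of $y_0$ down to integer powers of $\omega$. Constants in $O(\cdot)$ may depend on $\alpha$, $L$, the initial state and the unrounded $y_0$. They do not depend on $\delta$ or on the number of rounds.

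**The adversary.** The adversary maintains a random profile $y$, initially the rounded $y_0$, and plays in rounds. Once $y\equiv0$, rounds do nothing. Otherwise, let $t$ be the current time, let $p=y(t)$, and let $[t,d)$ be the maximal interval on which $y=p$. Put
$$s=p^{\beta-1},\qquad x_{\rm lo}=(\omega^2p)^{\beta-1}/\rho,\qquad x_{\rm hi}=(p/\omega)^{\beta-1},$$
so that $s/\rho<x_{\rm lo}<x_{\rm hi}<s$. A round has three steps.

1. *Fill.* Release a job with deadline $d$ and workload $w=Lx_{\rm lo}F_{x_{\rm lo}}(d)$, unless $w=0$.
2. *Drain.* Wait for $|B_{x_{\rm hi}}\cap[t,d)|$ units of time.
3. *Flip.* If time $d$ has not been reached, change the value of $y$ before $d$. It becomes $\omega p$ with probability $1/(1+\omega)$, and $p/\omega$ otherwise.

A flip preserves the mean of $y$. It also keeps $y$ nonincreasing, since $y(d)\le p/\omega$. After the fill, machine $x_{\rm lo}$ has no free time before $d$, and this remains true until time $d$.

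Over the first $n$ rounds, let $A_n$ be the sum of the products $pw$, and let $D_n$ be the integral of $P^*(p)$ over the drains. For each $n$, these random variables take finitely many values.

**Step 1: the effect of a round on $U$.** In a fill, machines $x>x_{\rm lo}$ reject nothing, by Lemma 3(b). For $x\le s/\rho$, we have $g_x(p)=\gamma x^{\alpha-1}$. So the integral in (7) runs over $s/\rho<x\le x_{\rm lo}$. This range has logarithmic length $O(\delta)$, and on it
$$0\le\gamma x^{\alpha-1}-g_x(p)\le(\rho x)^{\alpha-1}-p=O(\delta)\,p .$$
Lemma 5, applied to $y$ and to $\omega y$, gives
$$\Delta U(y)=(1+O(\delta^2))\,pw-r\,\Delta\mathrm{OPT},\qquad\Delta U(\omega y)\ge\omega pw-r\,\Delta\mathrm{OPT}. \tag{11}$$

During a drain, every machine $x\le x_{\rm hi}$ has $f_x<d$. Moreover,
$$\int_{x_{\rm hi}}^\infty g_x(p)\,dx\le(s-x_{\rm hi})(p-p/\omega)=O(\delta^2)P^*(p).$$
So (3) and (6) give
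$$\tfrac d{d\tau}U(y)=-(1-O(\delta^2))P^*(p),\qquad\tfrac d{d\tau}U(\omega y)\ge-\omega^\beta P^*(p). \tag{12}$$

At a flip, all remaining times before $d$ are booked on machine $x_{\rm lo}$ and free on machine $x_{\rm hi}$. Hence $x_{\rm lo}\le h\le x_{\rm hi}$ at these times. By (2), $\psi_h$ is then affine on $[p/\omega,\ \omega^2p]$. Therefore *a flip preserves the expectations of both $U(y)$ and $U(\omega y)$.*

**Step 2: the algorithm gains almost nothing.** Let
$$\Psi=E+\langle y,R\rangle-U(y)-r\,\mathrm{OPT},$$
with all terms taken in the current state. A fill raises $\langle y,R\rangle$ by $pw$. During a drain in which the algorithm runs at speed $\sigma$, the sum $E+\langle y,R\rangle$ has derivative at least $P(\sigma)-p\sigma\ge-P^*(p)$. At a flip, $E$ and $R$ are determined by earlier coin tosses, so $\Psi$ keeps its expectation. By (11) and (12),
$$\mathbb E\Psi_n\ge\Psi_0-O(\delta^2)\,\mathbb E[A_n+D_n]. \tag{13}$$

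**Step 3: $\mathbb E[A_n+D_n]=O(1)$.** This is where $b<\alpha$ is used. Let
$$N=\omega^\beta U(y)-U(\omega y).$$
By (2), $\psi_h'(\omega p)\le\omega^{\beta-1}\psi_h'(p)$, so $N\ge0$. Initially, $N\le(\omega^\beta-1)U(y)=O(\delta)$.

Call a round *opening* if it is the first round, or if its $d$ differs from that of the previous round. The point $d$ moves only forward through the breakpoints of $y_0$, so there are $O(1)$ opening rounds. In each of them, $p$ is one of the initial values. Hence $pw=O(1)$, and by (11) the fill raises $N$ by at most $O(\delta)$.

In any other round, the previous price was at least $p/\omega$, so the previous $x_{\rm lo}$ exceeds $s/\rho$. All machines $x\le s/\rho$ therefore reject the whole new job. By (4),
$$r\,\Delta\mathrm{OPT}\ge w\int_0^{s/\rho}\gamma x^{\alpha-1}\frac{dx}{Lx}=\frac{pw}b .$$
Put $\kappa=\frac\beta2\left(\frac1b-\frac1\alpha\right)>0$. Since $\beta-1=\beta/\alpha$, (11) shows that for small $\delta$ such a fill satisfies
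$$\Delta N\le\Big(\omega^\beta-\omega-\frac{\omega^\beta-1}b+O(\delta^2)\Big)pw=\big(-2\kappa\delta+O(\delta^2)\big)pw\le-\kappa\delta\,pw .$$
By (12), drains raise $N$ at rate at most $O(\delta^2)P^*(p)$. Summing the changes of $N$, and likewise those of $U(y)$, we get
$$0\le\mathbb EN_n\le O(\delta)-\kappa\delta\,\mathbb EA_n+O(\delta^2)\,\mathbb ED_n,\qquad 0\le\mathbb EU_n\le O(1)+2\,\mathbb EA_n-\tfrac12\mathbb ED_n .$$
Substituting the second inequality into the first gives $\mathbb EA_n=O(1)$ for small $\delta$, and then $\mathbb ED_n=O(1)$. By monotone convergence, $A_\infty=\lim_n A_n$ is integrable.

**Step 4: stopping.** Release nothing after round $n$. Let $Y_n=\int P^*(y)$ be taken over the remaining time. Finishing the backlog costs at least $\langle y,R\rangle-Y_n$. Since $U\ge0$, the resulting finite instance satisfies
$$\mathrm{cost}_{\mathcal A}-r\,\mathrm{OPT}\ge\Psi_n-Y_n. \tag{14}$$
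We claim that $\mathbb EY_n\to0$ as $n\to\infty$, for fixed $\delta$.

Choose $k$ with $\omega^k\ge1+\gamma$. Suppose $k$ consecutive flips go down while $d$ stays the same. Then the next $x_{\rm hi}$ is below an earlier $x_{\rm lo}$, so the next drain lasts until $d$. Each flip goes down with probability at least $1/2$. Hence, almost surely, each value of $d$ lasts for finitely many rounds, and eventually $Y_n=0$.

It remains to dominate $Y_n$. If round $n+1$ is opening, then $Y_n=O(1)$. Otherwise, with the parameters of that round, $Y_n\le(d-t)P^*(p)+O(1)$, and machine $s/\rho$ has no free time before $d$. Lemma 3(c) then gives $Y_n=O(1+\mathrm{OPT})$. In each fill only machines $x\le x_{\rm lo}$ reject work, so (4) gives $r\,\Delta\mathrm{OPT}\le\omega^2pw/b$. Thus $Y_n=O(1+A_\infty)$, and dominated convergence proves the claim.

By (13), (14) and Step 3, the supremum in the lemma is at least $\Psi_0-O(\delta^2)$. As $\delta\to0$, this tends to the stated bound. ∎

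The last assertion of Theorem 2 follows from the shape of the value function.

**Lemma 11.** *No online algorithm is $r_0$-competitive for $r_0<r^*$.*

*Proof.* Consider the state at time $1/2$ with the single job $(0,1,1)$, none of which has been processed. For $1\le L\le L^*$, we have $h\le2$. Note that $\phi_h(\sigma)\ge(1+\gamma)P(\sigma)-\gamma P(h)$, with equality for $\sigma\ge h$. By Jensen's inequality, constant speed $2$ is therefore an optimal completion. Since $\gamma P(h)=(\alpha-1)r_LP(\ell)$, the value formula gives
$$\mathrm{val}_{r_L}=K_1e^{(\alpha-1)L}-K_2\,r_L,$$
where $K_1>0$ and $K_2$ do not depend on $L$. The derivative of $r_L$ vanishes at $L^*$. So $r\mapsto\mathrm{val}_r$ has right derivative $-\infty$ at $r^*$.

Averaging algorithms shows that $\mathrm{val}_r$ is convex in $r$. It follows that $\mathrm{val}_r=\infty$ for all $r<r^*$.

Now suppose an $r_0$-competitive algorithm exists. Run it on the new jobs, and finish the old job in parallel at speed $2$. Minkowski's inequality gives $\mathrm{cost}^{1/\alpha}\le O(1)+(r_0\mathrm{OPT})^{1/\alpha}$. So $\mathrm{val}_r<\infty$ for every $r>r_0$, a contradiction. ∎

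## C Computing the Plan

*Proof of Theorem 8.* Let $K\ge2$ be an integer. Cut time at all predicted release times and deadlines, and divide each resulting *segment* into $K^2$ equal cells. Restrict (CP) to schedules with constant job speeds on each cell, and keep only the constraints at cell boundaries. This program has size $O(n^2K^2)$. Averaging a schedule over each cell preserves the backlog at boundaries and does not increase energy. So the value of the new program is at most that of (CP).

Take a solution $s$. In each segment, execute it faster by a factor $K/(K-1)$, and idle for the last $1/K$ of the segment. This multiplies energy by $1+O(1/K)$. We bound the reserve of the accelerated schedule.

Fix a segment $[t_0,t_1]$ of length $\Delta$, with job set $\hat J_{\le t_0}$. Fix a profile $y$ equal to a constant $p$ on $[t_0,t_1)$. By Lemma 4, such profiles suffice to compute the reserve inside the segment. At the cell boundaries of the segment, $s$ satisfies
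$$E_\tau+\langle y,R_\tau\rangle\le r\,\mathrm{OPT}+U_\tau(y),$$
where Lemma 5 is used at $t_0$. The left side is affine on each cell, and $U_\tau$ is nonincreasing by (6). So the inequality holds for all $\tau$ in the segment if $U_\tau$ is replaced by its value at the latest boundary not after $\tau$.

At a time $t\in(t_0,t_1)$, the accelerated schedule has the backlog of $s$ at some time $\tau\ge t$.

- If $t\ge t_1-\Delta/K$, then $\tau=t_1$, and $U_{t_1}\le U_t$.
- Otherwise, (5) gives $U_t\ge\Delta P^*(p)/(\rho K)$. By (6), the relevant boundary value is at most $U_t+\Delta P^*(p)/K^2$.

In both cases, with $\xi=1+\rho/K$,
$$E_\tau+\langle y,R_\tau\rangle-\xi U_t(y)\le r\,\mathrm{OPT}.$$
Write $V_t[R]$ for the reserve at time $t$ with backlog $R$. Maximizing over $y$ gives $E_\tau+\xi V_t[R_\tau/\xi]\le r\,\mathrm{OPT}$. Since $\sigma\phi_h'(\sigma)\le\alpha(1+\gamma)\phi_h(\sigma)$, we have $V_t[R]\le\xi^{\alpha(1+\gamma)}V_t[R/\xi]$. Both $\rho$ and $\gamma$ are bounded in terms of $\alpha$.

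The accelerated schedule therefore satisfies $E+V\le(1+O(1/K))\,r\,\mathrm{OPT}$ at all times. Use it in step 2 of SafePlan. By Lemma 6, and because $\mathrm{OPT}$ never decreases, the robustness is $(1+O(1/K))r$. Take $K=O(1/\varepsilon)$. ∎

The constraints can be evaluated explicitly. By (10) and (1), the function $x\mapsto x\,|B_x\cap[t,d)|$ is piecewise linear with $O(n)$ pieces, and is obtained from two offline optima. So (5) is a sum of elementary integrals, and Lemma 4 expresses $V$ as a concave maximization in at most $n$ variables.

## D Making the Algorithm Smooth

We switch behavior when the offline optimum crosses a threshold, as in [6], and then average over many thresholds.

*Proof of Theorem 9.* Write $\|J\|=\mathrm{OPT}(J)^{1/\alpha}$. This quantity is monotone, and it is subadditive by Minkowski's inequality. Let $c=c(\hat J,r)$ and $\eta=\mathrm{err}^{1/\alpha}$.

For $\theta>0$, let $t_1$ be the first time with $\|J_{\le t_1}\|>\theta$. Let $t_2$ be the first time with $\big\||J-\hat J|_{\le t_2}\big\|>\theta$. Either may be infinite. Algorithm $\mathcal A_\theta$ uses two copies of SafePlan.

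- The first copy processes $J_{<t_1}+(J-\hat J)^+_{[t_1,t_2)}$. This instance has norm at most $2\theta$.
- The second copy is simulated on $J'=\hat J_{<t_2}+J_{\ge t_2}$, which satisfies $\|J'\|\le\|J\|+\theta$. All other real work is released at time $t_1$ or later and is contained in $J'$. It is processed in the corresponding slots of this copy, and unused slots stay idle.

Both inputs are determined online. If $\|J\|\le\theta$, only the first copy does real work, and its input is $J$. Hence
$$\mathrm{cost}_{\mathcal A_\theta}(J)^{1/\alpha}\le r^{1/\alpha}\big(\|J\|+3\theta\cdot\mathbf 1[\theta<\|J\|]\big).$$
If $\eta\le\theta$, then $J'=\hat J$, and the left side is also at most $c^{1/\alpha}\|\hat J\|+2r^{1/\alpha}\theta$.

Now average the schedules of $\mathcal A_\theta$ over $\theta=2^{-k}\|\hat J\|$ for $k=1,\dots,K$. The thresholds below $\|J\|$ sum to at most $2\|J\|$. So the average always costs at most $(1+6/K)^\alpha\,r\,\mathrm{OPT}(J)$.

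If $\eta\le2^{-K}\|\hat J\|$, then $\|\hat J\|\le\|J\|/(1-2^{-K})$, and the cost is at most
$$\big(c^{1/\alpha}+2r^{1/\alpha}/K\big)^\alpha\,\|\hat J\|^\alpha\le(1+O(1/K))\,c\,\mathrm{OPT}(J).$$
Otherwise, $\|J\|\le\|\hat J\|+\eta\le(2^K+1)\eta$, and the robustness bound is at most $2^{O(K)}\,\mathrm{err}$. Taking $K=O(1/\varepsilon)$ completes the proof. ∎
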